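\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathcal P}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}

\title{Optimal and sign-faithful neural approximation of piecewise-smooth dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural vector fields that jump only across a prescribed hyperplane arrangement are known to be dense among piecewise-smooth fields. Density does not say how large the network must be. Nor does it protect the dynamics, since an arbitrarily small error can create sliding or destroy uniqueness of solutions. We address both issues. First, we determine the least network size for every arrangement, in terms of its M\"obius function, up to constants that depend only on the dimension and the smoothness. We also obtain bounds at prescribed depth, which match outside a narrow range of depths. Second, we show that any finite family of linear sign conditions on the one-sided vector fields can be preserved exactly, at every point of the switching set, without changing the order of the size. The resulting networks have no spurious jumps in any component and no spurious attracting or repelling regions. For one-sided Lipschitz systems, their Filippov solutions are forward unique and as accurate as the vector field, including along intersections of switching hyperplanes.
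\end{abstract}

\section{Introduction}

Give a book a shove and it slides across the table, then stops in one definite place. A model that misjudges the friction by a fraction of a per cent is still a good model of this experiment. A model that allows several outcomes from the same shove is not, however small its error.

Friction is the standard example of a \emph{piecewise-smooth system}, in which the law of motion changes abruptly across switching surfaces \cite{Filippov}. Murari, Jansson, Budd and Sch\"onlieb \cite{MJBS} propose to learn such systems with networks whose only discontinuous input is the sign pattern of a hyperplane arrangement. Their approximation theorem \cite[Theorem 4.2]{MJBS} states that these networks approximate every piecewise-smooth field uniformly on compact sets, off the hyperplanes. The proof assigns one subnetwork to each cell. It gives no size bound, and it preserves no exact relation between the fields in neighbouring cells. Such relations decide whether trajectories slide and whether they are unique.

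For a single smooth function, the question of size is well understood. Yarotsky \cite{Yarotsky} and Siegel \cite{Siegel} obtained optimal rates for very deep networks on a cube. Nagler \cite{Nagler} recently found the sharp rate for every width and depth with bounded weights. Nagler and Langer \cite{NaglerLanger} treat subsets with small covering numbers. Their networks, like those of \cite{Vardi}, store the locations of the data, which costs a logarithmic factor in size. For discontinuous targets, the rates in \cite{PV,IF,KP} concern integral norms, which do not see the values on a switching surface. Networks with Heaviside units are analysed in \cite{Kong}. On the structural side, there are universal architectures that enforce prescribed affine constraints on their output \cite{CAffNet}. The constraints considered here are of a different kind, because they switch on and off along sets determined by the target itself.

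\paragraph{Main contributions}
We strengthen \cite[Theorem 4.2]{MJBS} in three ways, keeping the same architecture.

First, we find the cost of approximating time-dependent fields with $s$-smooth pieces to accuracy $\varepsilon$. Let $R$ hyperplanes cut a convex body $\Omega\subset[0,1]^d$, put $h=\varepsilon^{1/s}$, and let $\cov(E,h)$ be the covering number of $E$ at scale $h$. The least network size is of order
\[
R+\sqrt M,\qquad\text{where}\qquad M\asymp h^{-1}\sum_X|\mu(X)|\cov(\Omega\cap X,h).
\]
The sum runs over the flats that meet the interior of $\Omega$, and $\mu$ is the M\"obius function. The constants do not depend on the arrangement, however thin its cells or degenerate its intersections. In particular, up to $\varepsilon^{-1/s}$ hyperplanes cost no more, in order, than a single smooth field. At a sufficiently large fixed depth $L$, the answer becomes $R+M/(L\log M)$.

Second, we construct \emph{sign-faithful} approximations, which inherit linear equalities and weak inequalities between one-sided fields at every switching point. This requires only the hypotheses of \cite[Theorem 4.2]{MJBS}. For smooth pieces, the optimal order of size is retained, with a leading constant independent of the arrangement.

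Third, we show that these networks preserve the well-posedness of one-sided Lipschitz systems and approximate their trajectories with error $O(\varepsilon)$. No transversality assumption is needed.

\paragraph{Outline of the paper}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} proves the three results, which are Theorems~\ref{thm:size}, \ref{thm:faithful} and~\ref{thm:flow}. Section~\ref{sec:examples} applies them to friction and climate models, and Section~\ref{sec:discussion} records their limitations. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Piecewise-smooth systems and geometry-preserving networks}\label{sec:background}

Let $H_r=\{x\in\R^d:a_r^\top x+b_r=0\}$, $r=1,\dots,R$, be distinct hyperplanes with $\|a_r\|_2=1$. Their union is $\Gamma$, and the components of $\R^d\setminus\Gamma$ are the cells $\p_1,\dots,\p_K$. We write $y=(x,t)$ and $D=d+1$.

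A piecewise field $F$ is given by continuous \emph{branches} $F_k:\R^D\to\R^d$, with $F(x,t)=F_k(x,t)$ for $x\in\p_k$. We collect them in $\mathbf F=(F_1,\dots,F_K):\R^D\to\R^{dK}$. A \emph{Filippov solution} is an absolutely continuous curve with
\[
\dot x(t)\in\operatorname{conv}\{F_k(x(t),t):x(t)\in\overline{\p_k}\}\quad\text{for almost every }t.
\]
Suppose that $x$ lies on $H_r$ and on no other hyperplane, with $\p_k$ on the positive side and $\p_l$ on the negative side. The point $(x,t)$ is \emph{attracting} if $a_r^\top F_k<0<a_r^\top F_l$ there, \emph{repelling} if both inequalities are reversed, and \emph{crossing} if the two numbers have the same non-zero sign.

After rescaling, we work on the time interval $[0,1]$ and on a compact set $\Omega\subset[0,1]^d$, not contained in $\Gamma$, with interior $\Omega^\circ$. The error is measured by
\[
\|F-N\|_\Omega=\sup\{\|F(y)-N(y)\|_\infty:y\in(\Omega\setminus\Gamma)\times[0,1]\}.
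\]
In \cite[Theorem 4.2]{MJBS}, the branch $F_k$ is defined and continuous on $\overline{\Omega\cap\p_k}\times\R$. By Tietze's extension theorem, our setting includes that case.

For $s>0$, put $s_0=\lceil s\rceil-1$. The H\"older ball $\B^s$ consists of all $f\in C^{s_0}(\R^D)$ with $|\partial^\alpha f|\le1$ for $|\alpha|\le s_0$ and
\[
|\partial^\alpha f(y)-\partial^\alpha f(y')|\le\|y-y'\|_\infty^{s-s_0}\qquad\text{for }|\alpha|=s_0.
\]
We call $F$ \emph{piecewise $s$-smooth} if every component of every branch lies in $\B^s$.

\begin{definition}[Geometry-preserving networks {\cite[Definition 4.1]{MJBS}}]
Let $z(x)\in\{0,1\}^R$ have entries $z_r(x)=1_{\{a_r^\top x+b_r\ge0\}}$. The class $\mathcal F_P^d$ consists of the maps
\[
N(x,t)=\Psi\bigl(x,t,\Phi(z(x))\bigr),
\]
where $\Psi$ is a feedforward ReLU network and $\Phi$ is a feedforward network with activations $u\mapsto\ReLU(u)+\beta1_{\{u\ge0\}}$. Each neuron of $\Phi$ has its own jump $\beta$. The \emph{size} of $N$ is the total number of neurons and non-zero weights in $\Phi$ and $\Psi$. Its \emph{depth} is their total number of affine layers.
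\end{definition}

The code in \cite{MJBS} has one bit for each defining inequality of each cell. Off $\Gamma$, these bits repeat the values $z_r$ and $1-z_r$, so nothing is changed by using $z$. Freezing $z$ at its value on $\p_k$ gives the continuous branch $N_k$, and hence the tuple $\mathbf N$.

Let $\cov(E,h)$ be the least number of closed axis-parallel cubes of side $h$ that cover $E$. Our bounds involve
\begin{equation}\label{eq:M}
M=h^{-1}\sum_{k=1}^K\cov(\Omega\cap\p_k,h),\quad h=\varepsilon^{1/s},
\qquad
T(n,L)=\sqrt n+\frac{n}{L\log(2+n/L^2)}.
\end{equation}
Logarithms are to base $2$. For $0<\theta\le1$,
\begin{equation}\label{eq:T}
T(\theta n,L)\le C\sqrt\theta\,T(n,L),\qquad
\max\{T(n/\theta,L),\,T(n,\theta L)\}\le T(n,L)/\theta.
\end{equation}
The second inequality is immediate. The first follows from $\log(2+u)\le(1+\log(1/\theta))\log(2+\theta u)$. Unless stated otherwise, $c$, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $d$ and $s$.

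We use the following rules throughout. The identity $u=\ReLU(u)-\ReLU(-u)$ carries a value through a layer at bounded cost, and the depth of a network never exceeds its size. Hence any number of networks, each with boundedly many inputs and outputs, can be composed or summed at a cost of a constant times their total size. Depths add under composition. A sum has the depth of its deepest summand plus $O(1)$, since each summand can be added to a running total as soon as it is available. Minima and maxima of boundedly many values have bounded cost.

\section{Theoretical analysis}\label{sec:theory}

We begin with a network that approximates all branches at once, and show that its size is optimal. We then modify it near $\Gamma$ and study the resulting dynamics.

\subsection{One network for all the branches}

\begin{lemma}[Exact arithmetic at bounded depth]\label{lem:arith}
Fix $a\ge1$ and let $M\ge2$. For inputs of absolute value at most $M^a$, the following maps are computed exactly by ReLU networks of depth $O_a(1)$ and size $O_a(M^{1/4})$:
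\begin{enumerate}
\item $u\mapsto\lfloor u\rfloor$, on inputs with fractional part at most $1-\eta$, for any prescribed $\eta\in(0,1)$. In particular, an integer can be divided with remainder by any prescribed positive integer.
\item $(u,v)\mapsto uv$, on integer inputs.
\item $u\mapsto\dist(u,2\Z)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Retrieval without storing the keys]\label{lem:retrieval}
Fix $a,B\in\mathbb N$. Let $M\ge2$, and let $\mathcal U$ be a set of at most $n$ integers in $[-M^a,M^a]$. For every integer $L\ge1$, every map $\mathcal U\to\{-B,\dots,B\}$ is the restriction of a ReLU network of depth $O_{a,B}(L)$ and size $O_{a,B}(T(n,L)+M^{1/4}\log M)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. The next proof combines them with a quantised multiscale expansion as in \cite{Siegel}, a splitting into subgrids as in \cite{Yarotsky}, and a local form of McShane's extension formula \cite{McShane}.

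\begin{proposition}[Simultaneous approximation]\label{prop:sim}
Let $E_1,\dots,E_p\subset[0,1]^d$ be non-empty, let $\lambda_1,\dots,\lambda_p$ be distinct integers in $[0,p^3]$, and let $f_1,\dots,f_p\in\B^s$. For $0<h\le1/2$, put $M=h^{-1}\sum_k\cov(E_k,h)$. For every integer $L\ge1$ there is a ReLU network $G$ of depth at most $CL$ and size at most $CT(M,L)$ such that
\[
|G(y,\lambda_k)-f_k(y)|\le h^s\qquad\text{for all $k$ and all }y\in E_k\times[0,1].
\]
If $s\ge1$, then $G(\cdot,\lambda_k)$ is $C$-Lipschitz on $E_k\times[0,1]$.
\end{proposition}

\begin{proof}
Shrinking $h$ by a bounded factor increases $M$ by a bounded factor. By \eqref{eq:T}, it therefore suffices to obtain error $Ch^s$ when $h=2^{-J}$, $J\ge1$. Note that $M\ge p2^J$. Set
\[
m=\lceil J\max\{1,s\}\rceil,\qquad\delta=2^{-m},\qquad
\mathcal V_k=\{v\in\Z^D:\dist_\infty(\delta v,E_k\times[0,1])\le3\delta/2\}.
\]
Then $\delta\le h$ and $\delta^{\min\{1,s\}}\le h^s$. If $s\ge1$, we also have $\delta\ge h^s/2$.

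\emph{Step 1: a multiscale expansion.}
For $0\le j\le J$, call $(k,Q)$ \emph{active at level $j$} if $Q$ is a half-open dyadic cube in $\R^D$ of side $2^{-j}$ that meets $\delta\mathcal V_k$. Each cube in an optimal cover of $E_k$ accounts for at most $C2^j$ such $Q$. So at most $C2^{j-J}M$ pairs are active at level $j$. If $j\ge1$ and $(k,Q)$ is active, then so is $(k,Q')$, where $Q'$ is the parent of $Q$.

For active pairs we define polynomials recursively by
\[
\pi_{k,Q}(y)=\pi_{k,Q'}(y)+\sum_{|\alpha|\le s_0}n_{k,Q,\alpha}\,2^{-js}\bigl(2^j(y-y_Q)\bigr)^\alpha.
\]
Here $y_Q$ is the lower corner of $Q$, and $\pi_{k,Q'}=0$ at level $0$. To choose the integers $n_{k,Q,\alpha}$, take the Taylor polynomial of $f_k$ of degree $s_0$ at $y_Q$, subtract $\pi_{k,Q'}$, expand the difference in the basis $2^{-js}(2^j(y-y_Q))^\alpha$, and round the coefficients. The Taylor remainder and the rounding error give
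\[
|f_k-\pi_{k,Q}|\le C2^{-js}\quad\text{on }Q,
\]
whatever $\pi_{k,Q'}$ is. By this estimate for the parent, or by $|f_k|\le1$ at level $0$, the difference that we expanded is at most $C2^{-js}$ on $Q$. Equivalence of norms on polynomials of degree at most $s_0$ now gives $|n_{k,Q,\alpha}|\le B$, with $B=B(d,s)$.

\emph{Step 2: evaluation at lattice points.}
Let $v\in\mathcal V_k$, and let $Q$ be the level-$j$ cube containing $\delta v$. Since $-1\le v_i\le2^m+1$, the integer
\[
u_j=\lambda_k+(p^3+1)\sum_{i=1}^D(2^J+3)^{i-1}\bigl(\lfloor v_i/2^{m-j}\rfloor+1\bigr)
\]
encodes the pair $(k,Q)$ injectively. Moreover, $2^j(\delta v-y_Q)=2^{j-m}(v\bmod2^{m-j})$. All the integers involved are at most $M^a$ for some $a=a(d,s)$.

Lemma~\ref{lem:arith} computes $u_j$ from $(v,\lambda_k)$. Lemma~\ref{lem:retrieval} returns $n_{k,Q,\alpha}$, and Lemma~\ref{lem:arith} multiplies it by $(v\bmod2^{m-j})^\alpha$. We sum these products over $j$ and $\alpha$ with the appropriate constant factors, and truncate the result to $[-1,1]$. This gives a network $V$, with values in $[-1,1]$ for all inputs, such that
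\[
|V(v,\lambda_k)-f_k(\delta v)|\le Ch^s\qquad(v\in\mathcal V_k).
\]
Its depth is $O(L)$. By \eqref{eq:T} and $J\le\log M$, its size is at most
\[
C\sum_{j=0}^J\bigl(2^{(j-J)/2}T(M,L)+M^{1/4}\log M\bigr)\le CT(M,L).
\]

\emph{Step 3: interpolation.}
For $\sigma\in\{0,1,2,3\}^D$, let $\tau_\sigma(y)=\dist_\infty(y/\delta,\sigma+4\Z^D)$. Lemma~\ref{lem:arith} computes $\tau_\sigma$ on $[0,1]^D$. Applied with $\eta=1/4$ to the expressions $\sigma_i+4\lfloor(y_i/\delta-\sigma_i+3/2)/4\rfloor$, it also gives a network $v_\sigma$ that returns the point of $\sigma+4\Z^D$ nearest to $y/\delta$ whenever $\tau_\sigma(y)\le3/2$. For $y\in E_k\times[0,1]$ with $\tau_\sigma(y)\le3/2$, Step 2 and the smoothness of $f_k$ give
\[
|V(v_\sigma(y),\lambda_k)-f_k(y)|\le C_1h^s.
\]
Put $A=5C_1$ and define
\[
G(y,\lambda)=\min_\sigma\Bigl\{V(v_\sigma(y),\lambda)+Ah^s\tau_\sigma(y)+6\ReLU(\tau_\sigma(y)-1)\Bigr\}.
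\]
This network has the required depth and size.

Fix $y\in E_k\times[0,1]$ and $\lambda=\lambda_k$. Some $\sigma$ has $\tau_\sigma(y)\le1/2$, so
\begin{equation}\label{eq:Gupper}
G(y,\lambda_k)\le\min\{1,f_k(y)+C_1h^s\}+Ah^s/2.
\end{equation}
A term with $\tau_\sigma(y)>3/2$ exceeds $2+Ah^s$. A term with $1\le\tau_\sigma(y)\le3/2$ is at least $f_k(y)+(A-C_1)h^s$, even without its last summand. Both values exceed the right-hand side of \eqref{eq:Gupper}. Hence every minimiser has $\tau_\sigma(y)<1$, and $|G(y,\lambda_k)-f_k(y)|\le6C_1h^s$.

Finally, let $s\ge1$ and $y,y'\in E_k\times[0,1]$. Suppose that $\|y-y'\|_\infty\le\delta/2$, and let $\sigma$ be a minimiser at $y$. Then $\tau_\sigma(y')\le3/2$ and $v_\sigma(y')=v_\sigma(y)$, and
\[
G(y',\lambda_k)\le V(v_\sigma(y),\lambda_k)+Ah^s\tau_\sigma(y')\le G(y,\lambda_k)+2A\|y-y'\|_\infty.
\]
The first inequality holds by definition if $\tau_\sigma(y')\le1$, and by the comparison with \eqref{eq:Gupper} at $y'$ otherwise. The roles of $y$ and $y'$ can be exchanged. If instead $\|y-y'\|_\infty>\delta/2\ge h^s/4$, the Lipschitz estimate follows from that of $f_k$ and the error bound.
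\end{proof}

\subsection{The optimal size}

Let $S(\varepsilon,L)$ be the least $S$ such that every piecewise $s$-smooth $F$ admits an $N\in\mathcal F_P^d$ of size at most $S$ and depth at most $L$ with $\|F-N\|_\Omega\le\varepsilon$.

\begin{theorem}[Optimal size for every arrangement]\label{thm:size}
There are $c,C,\varepsilon_0,L_0>0$, depending only on $d$ and $s$, with the following property. For every arrangement, every $\Omega$ as above, all $0<\varepsilon\le\varepsilon_0$ and all integers $L\ge L_0$, the quantity $M$ in \eqref{eq:M} satisfies
\[
S(\varepsilon,L)\le C\Bigl(R+\sqrt M+\frac{M}{L\log(2+M/L^2)}\Bigr).
\]
This bound is attained with $\Phi$ linear and scalar-valued. If $s\ge1$, each $N_k$ can also be taken $C$-Lipschitz on $(\Omega\cap\p_k)\times[0,1]$. Conversely, if every $H_r$ meets $\Omega^\circ$, then
\[
S(\varepsilon,L)\ge c\Bigl(R+\sqrt M+\frac{M}{L\log M}\Bigr).
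\]
\end{theorem}

When both bounds apply, $S\asymp R+\sqrt M$ for $L\ge\sqrt M$. For $L\le M^{1/2-\theta}$ we have $S\asymp R+M/(L\log M)$, with constants depending also on $\theta>0$. The lower bound uses the counting methods of \cite{GJ,BHLM}. These rest on Warren's bound \cite{Warren,PR}: $m$ polynomials of degree at most $\Delta\ge1$ in $W$ real variables realise at most $(C\Delta m)^W$ sign vectors in $\{-1,0,1\}^m$, with $C$ absolute.

\begin{proof}
We take $\varepsilon_0\le2^{-s}$, so that $h\le1/2$ and $M\ge2$.

\emph{Upper bound.}
Let $p$ cells meet $\Omega$. Adding one separating hyperplane at a time, we find a set $I$ of at most $p-1$ indices whose bits distinguish these cells. Choose $w_r$, $r\in I$, independently and uniformly from $\{1,\dots,p^2\}$. Two given cells have the same value of $\Phi(z)=\sum_{r\in I}w_rz_r$ with probability at most $p^{-2}$. There are fewer than $p^2$ pairs, so some choice gives distinct labels in $[0,p^3]$. Apply Proposition~\ref{prop:sim} to each component of $F$, with $E_k=\Omega\cap\p_k$ and with $\lfloor L/C\rfloor$ in place of $L$. The bound follows from \eqref{eq:T}.

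\emph{The term $R$.}
Write $S=S(\varepsilon,L)$, and consider the field $F=((-1)^{z_1+\dots+z_R},0,\dots,0)$. Suppose that no non-zero weight of $\Phi$ reads $z_r$. Choose a point of $H_r\cap\Omega^\circ$ on no other hyperplane. The two adjacent branches of $N$ coincide, whereas $F$ jumps by $2$, so the error is at least $1$. Hence $S\ge R$.

\emph{Shattering.}
Fix a smooth $\varphi$ supported in $(-1/2,1/2)^D$ with $\varphi(0)=1$. There is $c_1>0$ such that every sum $c_1h_1^s\sum_i\pm\varphi((y-y_i)/h_1)$ lies in $\B^s$, provided that $h_1\le1$ and the points $y_i$ are $h_1$-separated in $\|\cdot\|_\infty$. Take $\varepsilon_0\le c_1/2$ and define $h_1$ by $c_1h_1^s=2\varepsilon$.

For each $k$, take the product of a maximal $h_1$-separated subset of $\Omega\cap\p_k$ with $h_1\Z\cap[0,1]$. Together these sets contain $n\ge cM$ points. The branches of $F$ can be chosen independently, so its first component can take arbitrary values $\pm2\varepsilon$ at these points. Thus the first components of networks of size at most $S$ and depth at most $L$ realise all $2^n$ sign patterns on them.

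\emph{Counting.}
There are $D+R\le D+S$ inputs, so these networks have at most $(CS)^{CS}$ underlying layered graphs. Fix one graph. It has at most $2S$ parameters, including biases and jumps. Once we know which earlier pre-activations are non-negative at a given point, each pre-activation or output there is a polynomial in the parameters of degree at most $S$.

Applying Warren's bound one layer at a time gives at most $(CnS^2)^{2SL}$ patterns. Applying it once, to the at most $nS2^S$ polynomials arising from all activation patterns, gives at most $(CnS^22^S)^{2S}$. Therefore
\[
n\le CSL\log(2nS)\qquad\text{and}\qquad n\le CS(S+\log n).
\]
The second inequality gives $S\ge c\sqrt n$. The first gives $S\ge cn/(L\log2n)$ if $S\le n$, and this is trivial if $S>n$. Since $n\ge cM$ and $S\ge R$, the proof is complete.
\end{proof}

We now express $M$ through the combinatorics of the arrangement. A \emph{flat} is a non-empty intersection of some of the $H_r$, including $\R^d$ itself. The M\"obius function is defined by $\mu(\R^d)=1$ and $\sum_{Y\supseteq X}\mu(Y)=0$ for every other flat $X$. Zaslavsky's theorem \cite{Zaslavsky} states that an open convex set $O$ meets exactly $\sum_{X:\,X\cap O\ne\emptyset}|\mu(X)|$ cells. We average this identity over translations. A related identity for projection volumes of cones is due to Klivans and Swartz \cite{KS}.

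\begin{proposition}[M\"obius formula]\label{prop:mobius}
If $\Omega$ is convex with non-empty interior, then
\[
M\asymp h^{-1}\sum_{X:\,X\cap\Omega^\circ\ne\emptyset}|\mu(X)|\cov(\Omega\cap X,h),
\]
with constants depending only on $d$.
\end{proposition}

\begin{proof}
Let $Q=(-h,h)^d$. Apply Zaslavsky's theorem to $O=\Omega^\circ\cap(u+Q)$ and integrate over $u\in\R^d$. This gives
\[
\sum_k\vol\bigl((\Omega^\circ\cap\p_k)+Q\bigr)=\sum_X|\mu(X)|\vol\bigl((\Omega^\circ\cap X)+Q\bigr).
\]
Every bounded set $E$ satisfies $(h/2)^d\cov(E,h)\le\vol(E+Q)\le(3h)^d\cov(E,h)$. The left inequality follows by taking a maximal $h/2$-separated subset, and the right by enlarging a cover. By convexity, $\Omega^\circ\cap\p_k$ is dense in $\Omega\cap\p_k$, and $\Omega^\circ\cap X$ is dense in $\Omega\cap X$ whenever it is non-empty. Passing to a dense subset does not change $\cov$.
\end{proof}

\begin{remark}[How many hyperplanes are free]\label{rem:free}
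The sum of $|\mu(X)|$ over flats of codimension $j\le d$ is at most $\binom Rj$, with equality in general position \cite{Stanley}. Applying Proposition~\ref{prop:mobius} to the cube shows that $M\le Ch^{-1}(h^{-1}+R)^d$ always.

Suppose that $\Omega=[0,1]^d$ and every flat meets $[1/4,3/4]^d$. Then $\cov(\Omega\cap X,h)\asymp h^{-\dim X}$. Hence $M\asymp h^{-1}|\chi(-1/h)|$, where $\chi(u)=\sum_X\mu(X)u^{\dim X}$ is the characteristic polynomial. In general position, the least size over all depths is therefore of order
\[
R+\varepsilon^{-1/(2s)}\bigl(\varepsilon^{-1/s}+R\bigr)^{d/2}.
\]
This has the order $\varepsilon^{-(d+1)/(2s)}$ of a single smooth field exactly when $R=O(\varepsilon^{-1/s})$. For comparison, a separate subnetwork for one cell needs size at least $c\varepsilon^{-1/(2s)}$ in the worst case, by the counting argument applied to functions of $t$. When $R\asymp\varepsilon^{-1/s}$, any cell-by-cell construction thus needs size at least $c\varepsilon^{-(2d+1)/(2s)}$, even if each subnetwork is optimal.
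\end{remark}

\begin{remark}[Curved switching surfaces]
The upper bound in Theorem~\ref{thm:size} uses only that the regions are the level sets of an $R$-bit code. It therefore holds, with $M$ as in \eqref{eq:M}, when the bits are the signs of arbitrary switching functions.
\end{remark}

\subsection{Preserving the switching structure}

Let $\Lambda$ be a finite set of linear forms on $\R^{dK}$. Typical examples are a component of a jump and a one-sided normal velocity.

\begin{definition}[Sign-faithful approximation]
A network $N\in\mathcal F_P^d$ is \emph{$\Lambda$-faithful} to $F$ if
\[
\sign\ell(\mathbf N(y))\in\{0,\ \sign\ell(\mathbf F(y))\}
\qquad\text{for all }\ell\in\Lambda,\ y\in(\Gamma\cap\Omega)\times[0,1].
\]
\end{definition}

Equivalently, each relation $\ell=0$, $\ell\ge0$ or $\ell\le0$ that holds for $F$ at a switching point also holds for $N$ there. The sets on which these relations hold can be arbitrarily complicated. The next lemma enforces them all without locating those sets. It extends soft thresholding \cite{DJ} from coordinates to an arbitrary, possibly dependent, family of linear forms.

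\begin{lemma}[Soft thresholding on a fan]\label{lem:fan}
For every finite set $\Lambda$ of linear forms on $\R^n$, there are a ReLU network $\rho:\R^n\to\R^n$ and $\kappa>0$ such that $\|\rho(v)-v\|_\infty\le\kappa$ for all $v$, and
\[
\|v-w\|_\infty\le1\quad\Longrightarrow\quad\sign\ell(\rho(v))\in\{0,\sign\ell(w)\}\quad\text{for all }\ell\in\Lambda.
\]
\end{lemma}

\begin{proof}
Add the coordinate forms to $\Lambda$. The kernels of the non-zero forms then divide $\R^n$ into pointed polyhedral cones. Barycentric subdivision turns these into a complete simplicial fan. On each of its cones, each $\ell\in\Lambda$ is either non-negative or non-positive.

Let $g_1,\dots,g_m$ generate the rays of the fan. Every $v$ has a unique representation $v=\sum_i\alpha_i(v)g_i$ in which $\alpha_i(v)\ge0$ and the generators with positive coefficients span a cone of the fan. The functions $\alpha_i$ are continuous and piecewise linear. Let $\|\ell\|_1$ be the sum of the absolute values of the coefficients of $\ell$, and set
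\[
\vartheta=\max_{\ell,i:\ \ell(g_i)\ne0}\frac{\|\ell\|_1}{|\ell(g_i)|},
\qquad
\rho(v)=\sum_i\ReLU(\alpha_i(v)-\vartheta)\,g_i.
\]
Every continuous map with finitely many affine pieces is a ReLU network \cite[Theorem 2.1]{Arora}, so $\rho$ is one. Also $\|\rho(v)-v\|_\infty\le\kappa:=\vartheta\sum_i\|g_i\|_\infty$.

Suppose that $\ell(\rho(v))>0$. Then some $i$ has $\alpha_i(v)>\vartheta$ and $\ell(g_i)>0$. Consequently $\ell$ is non-negative on every generator used by $v$, and
\[
\ell(v)\ge\alpha_i(v)\ell(g_i)>\|\ell\|_1.
\]
Thus $\ell(w)\ge\ell(v)-\|\ell\|_1>0$. The negative case is symmetric.
\end{proof}

\begin{theorem}[Sign-faithful approximation at optimal size]\label{thm:faithful}
Fix an arrangement and a finite set $\Lambda$ of linear forms on $\R^{dK}$.
\begin{enumerate}
\item For every $F$ with continuous branches and every $\varepsilon>0$, there is a $\Lambda$-faithful $N\in\mathcal F_P^d$ with $\|F-N\|_\Omega\le\varepsilon$.
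\item If $F$ is piecewise $s$-smooth, $\varepsilon\le\varepsilon_0$ and $L\ge C'$, then $N$ can be chosen with depth at most $L$ and size at most
\begin{equation}\label{eq:faithful}
C\,T(M,L)+C'\,T(\varepsilon^{-d/s},L).
\end{equation}
If $s\ge1$, each $N_k$ is moreover $C'$-Lipschitz on $(\Omega\cap\p_k)\times[0,1]$.
\end{enumerate}
Here $C$ depends only on $d$ and $s$, while $C'$ depends also on the arrangement and on $\Lambda$.
\end{theorem}

If $\vol\Omega>0$, then $M\ge\varepsilon^{-(d+1)/s}\vol\Omega$. By \eqref{eq:T}, the ratio of the second term in \eqref{eq:faithful} to the first then tends to zero with $\varepsilon$, uniformly in $L$. In particular, at unrestricted depth, size $C\varepsilon^{-(d+1)/(2s)}$ suffices for all sufficiently small $\varepsilon$.

\begin{proof}
Take $\rho$ and $\kappa$ from Lemma~\ref{lem:fan} with $n=dK$, and put $\eta=\varepsilon/(1+\kappa)$. Given a ReLU network $\mathbf G:\R^D\to\R^{dK}$, define
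\[
\mathbf U=(U_1,\dots,U_K)=\eta\,\rho(\mathbf G/\eta).
\]
Wherever $\|\mathbf G(y)-\mathbf F(y)\|_\infty\le\eta$, the lemma gives
\begin{equation}\label{eq:U}
\|\mathbf U(y)-\mathbf F(y)\|_\infty\le\varepsilon,\qquad
\sign\ell(\mathbf U(y))\in\{0,\sign\ell(\mathbf F(y))\}\quad(\ell\in\Lambda).
\end{equation}

We select the correct block by gating, as in \cite[Theorem 4.1]{MJBS}. For $\psi\ge0$, write $\clip(u,\psi)=\max\{-\psi,\min\{u,\psi\}\}$, applied componentwise in $u$. Let $z^k$ be the code of $\p_k$. The Hamming distance to $z^k$ is affine on $\{0,1\}^R$, so $\xi_k(z)=\ReLU(1-\|z-z^k\|_1)$ takes a single neuron. Let $\beta$ bound $\|\mathbf U\|_\infty$ on $[0,1]^D$. Then
\[
U=\sum_k\clip(U_k,\beta\xi_k(z))
\]
belongs to $\mathcal F_P^d$ and has branches $U_k$ on $[0,1]^D$.

For part 1, the classical universal approximation theorem gives $\mathbf G$ within $\eta$ of $\mathbf F$ on $[0,1]^D$. We take $N=U$.

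For part 2, we use $U$ only in a thin layer around $\Gamma$. Let $\widetilde N$ be the network of Theorem~\ref{thm:size}, with error $\varepsilon$ and depth at most $L/2$. We may assume that $\Gamma$ meets $\Omega$, since otherwise $\widetilde N$ suffices. Put
\[
\omega(x)=\min_r|a_r^\top x+b_r|,\qquad E=\{x\in[0,1]^d:\omega(x)\le h\}.
\]
Then $\cov(E,\eta^{1/s})\le C'h^{1-d}$. Apply Proposition~\ref{prop:sim}, with the single set $E$, to each of the $dK$ components of $\mathbf F$. We obtain $\mathbf G$ within $\eta$ of $\mathbf F$ on $E\times[0,1]$. For $L\ge C'$, the resulting network $U$ can be built with depth at most $L/2$ and size at most $C'T(h^{-d},L)$. If $s\ge1$, then $\mathbf U$ is $C'$-Lipschitz on $E\times[0,1]$.

Now define
\[
N=U+\clip(\widetilde N-U,\psi),\qquad
\psi(x)=\frac{4\varepsilon}{h}\,\omega(x)+A\ReLU\bigl(\omega(x)-h/2\bigr),
\]
where $A$ is so large that $Ah/2\ge\|\widetilde N_k-U_k\|_\infty$ on $[0,1]^D$ for all $k$. We run the networks for $\widetilde N$ and $(U,\psi)$ in parallel. Only their $2d+1$ outputs need to be carried to a common final layer, so the constant multiplying the size of $\widetilde N$ depends only on $d$. Absorbing the term $R$ into $C'$ gives \eqref{eq:faithful}.

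On $\Gamma$ we have $\psi=0$. Hence $\mathbf N=\mathbf U$ on $(\Gamma\cap\Omega)\times[0,1]$, and $N$ is faithful by \eqref{eq:U}. To bound the error, let $x\in\Omega\cap\p_k$. If $\omega(x)\ge h$, then $N_k=\widetilde N_k$ by the choice of $A$. If $\omega(x)\le h$, each component of $N_k$ lies between those of $U_k$ and $\widetilde N_k$, and both are within $\varepsilon$ of $F_k$. Thus $\|F-N\|_\Omega\le\varepsilon$.

It remains to prove the Lipschitz bound for $s\ge1$. On $(\Omega\cap\p_k)\times[0,1]$, the clipping is also inactive where $h/2\le\omega\le h$, since there $4\varepsilon\omega/h\ge2\varepsilon\ge\|\widetilde N_k-U_k\|_\infty$. Therefore
\[
N_k=\widetilde N_k\ \text{ if }\omega\ge h/2,
\qquad
N_k=U_k+\clip(\widetilde N_k-U_k,4\varepsilon\omega/h)\ \text{ if }\omega\le h.
\]
As $\varepsilon\le h$, both expressions are $C'$-Lipschitz on their respective sets. Two points at Euclidean distance at most $h/2$ lie together in one of these sets. For points further apart, we use the Lipschitz bound for $F_k$ and the error bound $\varepsilon\le h$.
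\end{proof}

\subsection{Consequences for the Filippov dynamics}

Write $\mathbf v=(v_1,\dots,v_K)\in\R^{dK}$. Let $\Lambda_0$ consist, for all $r,k,l$, of the forms $a_r^\top v_k$ and $a_r^\top(v_k-v_l)$, together with the components of $v_k-v_l$ and of $(I_d-a_ra_r^\top)(v_k-v_l)$.

By definition, a $\Lambda_0$-faithful network has the following properties on $(\Gamma\cap\Omega)\times[0,1]$. A component of $N$ jumps only where the same component of $F$ jumps, and in the same direction. Every attracting, repelling or crossing point of $N$ has the same type for $F$. Every tangency of a branch of $F$ to a hyperplane is also a tangency for $N$.

The next result concerns the classical sufficient condition for forward uniqueness \cite[\S10]{Filippov}. We call $F$ \emph{one-sided Lipschitz with constant $\gamma\in\R$} if
\begin{equation}\label{eq:osl}
(x-x')^\top\bigl(F(x,t)-F(x',t)\bigr)\le\gamma\|x-x'\|_2^2
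\qquad(x,x'\in\Omega^\circ\setminus\Gamma,\ t\in[0,1]).
\end{equation}

\begin{theorem}[Preservation of well-posedness]\label{thm:flow}
Let $\Omega$ be convex with non-empty interior, and let $F$ be piecewise $s$-smooth, $s\ge1$, and satisfy \eqref{eq:osl}. Let $N$ be the network in part 2 of Theorem~\ref{thm:faithful}, with $\Lambda\supseteq\Lambda_0$. Then $N$ is one-sided Lipschitz with a constant independent of $\varepsilon$ and $L$. Its Filippov solutions are forward unique while they remain in $\Omega^\circ$. If $x_N$ and $x_F$ are solutions of $N$ and $F$ that remain in $\Omega^\circ$ up to time $t\le1$, then
\[
\|x_N(t)-x_F(t)\|_2\le e^{\gamma t}\|x_N(0)-x_F(0)\|_2+\sqrt d\,\varepsilon\int_0^te^{\gamma\tau}\,d\tau.
\]
\end{theorem}

\begin{proof}
Let $x_0\in H_r\cap\Omega^\circ$ lie on no other hyperplane, with $\p_k$ on its positive side and $\p_l$ on its negative side. For any $u$ with $a_r^\top u>0$, apply \eqref{eq:osl} to $x_0\pm\tau u$, divide by $2\tau$, and let $\tau\downarrow0$. This gives $u^\top(F_k-F_l)(x_0,t)\le0$. Since $u$ ranges over an open half-space, $(F_k-F_l)(x_0,t)$ is a non-positive multiple of $a_r$. By faithfulness, so is $(N_k-N_l)(x_0,t)$.

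Take $x,x'\in\Omega^\circ\setminus\Gamma$ such that the segment between them meets no intersection of two hyperplanes. Decompose $N(x,t)-N(x',t)$ into increments within cells and jumps along this segment. Each jump has non-positive inner product with $x-x'$. The increments contribute at most $C'\|x-x'\|_2^2$, by the Lipschitz bound on the branches. Such pairs are dense, so \eqref{eq:osl} holds for $N$ with constant $C'$.

By taking limits and convex combinations, the one-sided Lipschitz inequalities for $N$ and $F$ extend to all Filippov velocities at all points of $\Omega^\circ$. Gr\"onwall's inequality then gives forward uniqueness for $N$.

Finally, every Filippov velocity of $N$ is within Euclidean distance $\sqrt d\,\varepsilon$ of the Filippov velocity of $F$ with the same convex weights. Thus $w=x_N-x_F$ satisfies
\[
\tfrac12\tfrac{d}{dt}\|w\|_2^2\le\gamma\|w\|_2^2+\sqrt d\,\varepsilon\|w\|_2
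\]
almost everywhere. A second application of Gr\"onwall's inequality gives the estimate.
\end{proof}

\section{Examples}\label{sec:examples}

The following systems show what faithfulness adds to uniform accuracy. On a bounded domain, smooth branches can be brought into $\B^s$ by a cut-off and rescaling, which affects only the constants.

\paragraph{Two friction contacts}
The field $F(x)=(-\sign x_1,-\sign x_2,0)$ on $\R^3$ satisfies \eqref{eq:osl} with $\gamma=0$. The field
\[
N(x)=\bigl(-\sign x_1,\,-\sign x_2,\,\varepsilon\sign(x_1x_2)\bigr)
\]
belongs to $\mathcal F_P^3$ and has error $\varepsilon$. Averaging over opposite quadrants shows that both curves $t\mapsto(0,0,\pm\varepsilon t)$ are Filippov solutions of $N$. Every trajectory reaches the $x_3$-axis in finite time, so uniqueness is eventually lost from every initial state. The conclusion of \cite[Theorem 4.2]{MJBS} allows this at every accuracy, whereas Theorem~\ref{thm:flow} excludes it.

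\paragraph{The dry-friction oscillator}
The system $\dot q=p$, $\dot p=-q-c_0p+A\cos(\nu t)-\mu_0\sign p$, with positive parameters, is a benchmark in \cite{MJBS}. It satisfies \eqref{eq:osl} with $\gamma=0$. Our network has a continuous first component and forward unique solutions. From a common initial state, the trajectory error is at most $\sqrt2\,\varepsilon t$ while both solutions remain in the domain.

This example also shows why faithfulness must allow the sign $0$. The tangency curves $q=A\cos(\nu t)\pm\mu_0$ are not polygonal, while the zero sets of ReLU networks are polyhedral. Exact agreement of signs is therefore impossible. Our construction thickens the tangency set instead. By \eqref{eq:U}, additional zeros occur only where $|\ell(\mathbf F)|\le\varepsilon\|\ell\|_1$.

\paragraph{The PP04 climate model}
In this benchmark from \cite{MJBS}, only the carbon dioxide component of the field jumps, and the switching function does not depend on that variable. The normal velocity is thus continuous across the switching plane, and there are no attracting or repelling points. A $\Lambda_0$-faithful network has the same properties. In contrast, the $\varepsilon$-perturbation $F-\varepsilon\sign(a_1^\top x+b_1)a_1$ is attracting at every point of the plane where $|a_1^\top F|<\varepsilon$.

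\section{Discussion and conclusion}\label{sec:discussion}

We have determined the optimal size of geometry-preserving networks for every hyperplane arrangement. Networks of this order of size can also preserve the linear sign structure of the switching set, and with it the well-posedness of one-sided Lipschitz systems.

Some limitations remain. For depths $L=M^{1/2-o(1)}$ with $L=o(\sqrt M)$, the bounds in Theorem~\ref{thm:size} differ by a factor of at most $C\log M$. The corresponding gap for unrestricted weights is noted as open for a single smooth function in \cite{Nagler}. Unlike \cite{Nagler,NaglerLanger}, we do not bound the weights. The lower bound uses time-dependent fields, and the constant $C'$ in Theorem~\ref{thm:faithful} depends on the arrangement. Finally, these are approximation results and make no claim about training. The map $\rho$ depends only on $\Lambda$, so it could be tested as a fixed output layer when the dynamics are learned from data.

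\appendix
\section{Proofs of the computational lemmas}\label{app}

A function that is constant on each of $n$ disjoint closed intervals, possibly points, will be called a \emph{step function with $n$ steps}. By linear interpolation, it is realised on these intervals by one hidden ReLU layer of size $O(n)$.

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
Let $q=\lceil M^{1/4}\rceil\ge2$, and choose an integer $m=O_a(1)$ with $q^m>2M^a+1$.

For part 1, an integer shift reduces us to $0\le u<q^m$. Suppose that $0\le u<q^{j+1}$ has fractional part at most $1-\eta$. Its digit $\lfloor u/q^j\rfloor$ is a step function on the $q$ intervals $[iq^j,(i+1)q^j-\eta]$. Subtracting $q^j$ times this digit leaves the fractional part unchanged. After $m$ stages we have all the digits of $\lfloor u\rfloor$. To divide an integer by $b\ge2$, apply this to $u/b$ with $\eta=1/b$.

For part 2, shifting the inputs changes their product by an affine function, so we may take them non-negative. Extract their digits, and multiply each pair of digits using $2ij=(i+j)^2-i^2-j^2$. Squaring on $\{0,\dots,2q\}$ is a step function with $2q+1$ steps.

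For part 3, the function $Z(u)=\dist(u,2\Z)$ is even and $2$-periodic, so $Z(qZ(u))=Z(qu)$. The map $u\mapsto Z(qu)$ has $2q$ affine pieces on $[-1,1]$. Applying it $m$ times to $u/q^m$ returns $Z(u)$.
\end{proof}

The next proof combines bit extraction \cite{BHLM} with multilevel hashing \cite{BK} and the additive decoding used in Bloomier filters \cite{Bloomier}.

\begin{proof}[Proof of Lemma~\ref{lem:retrieval}]
Constants may depend on $a$ and $B$. After shifting the values and renaming $B\ge2$, we may assume that they lie in $\{0,\dots,B-1\}$.

\emph{Consecutive keys.}
We first realise any table $\tau:\{0,\dots,n-1\}\to\{0,\dots,B-1\}$ with depth $O(L)$ and size $O(T(n,L))$. We may assume $L\le\sqrt n$, since otherwise we can replace $L$ by $\lfloor\sqrt n\rfloor$. Set
\[
b=\max\bigl\{1,\lfloor\tfrac14\log_B(n/L^2)\rfloor\bigr\},\qquad q=B^b.
\]
Then $b\ge c\log(2+n/L^2)$, $Lq\le B\sqrt n$ and $qb\le B^2\sqrt n$.

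Write a key as $u=(iL+l)b+e$, with $0\le l<L$ and $0\le e<b$. Extend $\tau$ by zero and put
\[
Z_i=\sum_{j=0}^{L-1}q^jZ_{i,j},\qquad
Z_{i,j}=\sum_{e'=0}^{b-1}B^{e'}\tau\bigl((iL+j)b+e'\bigr)<q.
\]
Both $i$ and $Z_i$ are step functions of $u$ with $\lceil n/(Lb)\rceil$ steps. The index $l$ is a step function of $u-iLb$ with $L$ steps, and $e$ is then obtained affinely.

In $L$ stages of size $O(q)$, extract the base-$q$ digits $Z_{i,j}$ of $Z_i$, starting from the largest $j$, and accumulate
\[
\sum_j\ReLU\bigl(Z_{i,j}-q|l-j|\bigr)=Z_{i,l}.
\]
Finally, $\tau(u)$ is the base-$B$ digit of $Z_{i,l}$ in position $e$. This is a step function of the integer $bZ_{i,l}+e$ with $qb$ steps. The total size is $O(n/(Lb)+Lq+qb)=O(T(n,L))$.

\emph{Arbitrary keys.}
Let $\phi$ be the given map. After a shift, $\mathcal U\subset\{0,\dots,\wp-1\}$ for a prime $\wp=O(M^a)$. Choose $\alpha\in\{1,\dots,\wp-1\}$ and $\beta\in\{0,\dots,\wp-1\}$ independently and uniformly. By \cite{CW}, the map
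\[
u\mapsto\bigl((\alpha u+\beta)\bmod\wp\bigr)\bmod m
\]
sends two given distinct keys to the same value with probability at most $1/m$.

Put $\mathcal U_0=\mathcal U$. Given $\mathcal U_i\ne\emptyset$, take $m=2|\mathcal U_i|$. The expected number of keys in $\mathcal U_i$ that collide with another key in $\mathcal U_i$ is less than $|\mathcal U_i|/2$. Fix a map $g_i$ for which this number is less than $|\mathcal U_i|/2$, and let $\mathcal U_{i+1}$ be the set of colliding keys. Then $|\mathcal U_i|\le2^{-i}n$, and the process ends after $O(\log M)$ rounds.

Define tables $\tau_i$ of length $2|\mathcal U_i|$, in decreasing order of $i$, by
\[
\tau_i(g_i(u))=\Bigl(\phi(u)-\sum_{j>i}\tau_j(g_j(u))\Bigr)\bmod B
\qquad(u\in\mathcal U_i\setminus\mathcal U_{i+1}),
\]
with all other entries zero. This is consistent, because each such key is alone in its slot. The same key collided in every round $j<i$, so its slot in that round was left at zero. Consequently
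\[
\phi(u)=\Bigl(\sum_i\tau_i(g_i(u))\Bigr)\bmod B\qquad\text{for every }u\in\mathcal U.
\]
We evaluate the summands in parallel. By Lemma~\ref{lem:arith}, the maps $g_i$ and the final reduction have bounded depth and total size $O(M^{1/4}\log M)$. By the first part and \eqref{eq:T}, the tables have depth $O(L)$ and total size $O\bigl(\sum_i2^{-i/2}T(n,L)\bigr)=O(T(n,L))$.
\end{proof}

\end{document}
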